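# The Speculating Bandit: The Exact Price of Movement in General Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much harder a stochastic bandit problem can become when the learner pays for the distance it travels. Take any class of functions on a metric space of dimension $d\ge3$ that can be optimized with regret $\tilde O(\sqrt T)$ when moving is free. We show that regret plus movement can always be kept to $\tilde O(T^{(2d-1)/(3d-1)})$, and that this exponent cannot be improved. We obtain the exact exponent for every other polynomial regret rate as well. The upper bound comes from a plug-in that runs an arbitrary sequential policy on guessed feedback and checks the guesses along Traveling Salesman tours. For classes with a last-iterate guarantee, the exact worst-case exponent over all bounded metrics is $3/5$.

## 1 Introduction

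Changing the design of an experiment often has a price: a sensor must be relocated, or a furnace brought to a new temperature. Chen and Al Kontar (2024) proposed a general way to lower it. They take a batched algorithm and visit each batch along a solution of the Traveling Salesman Problem (TSP). In dimension $d$, polylogarithmically many batches then cost $\tilde O(T^{1-1/d})$ movement, and the regret is unchanged.

Their plug-in applies to any class of functions for which someone has designed a good batched algorithm. For a general class, a fully sequential policy may be all that exists. This leads to our question.

> Suppose we know only that a class can be optimized with regret $\tilde O(T^\alpha)$ when moving is free. What is the best possible guarantee on regret plus movement?

The difficulty is that a route needs future destinations, while a sequential policy chooses each one after seeing the previous outcome. Our starting point is that a policy with low regret mostly plays designs whose values are close to the optimal value. Its feedback can therefore be guessed. If it has regret $\bar R$ over $n$ steps, one may hope to correct the guesses only about $\bar R$ times, and so to plan $n/\bar R$ steps ahead.

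Two obstacles remain. Guesses must be checked from noisy observations, and the small discrepancies that are expensive to detect may be exactly what the policy learns from. Moreover, after a wrong guess the policy has no regret guarantee, so the rest of the plan may consist of bad designs.

Our contributions are the following. (1) We give a plug-in that overcomes both obstacles and uses the policy only as a black box. (2) For $d\ge3$, we prove that its regret plus movement is $\tilde O(T^{\phi(\alpha,d)})$ (Corollary 6), where

$$\phi(\alpha,d)=\frac{d-1+\alpha}{(2-\alpha)d-1+\alpha}.$$

The best general exponent we know of is the larger value $1/(2-\alpha)$. For $\alpha=1/2$ and $d=3$, the improvement is from $2/3$ to $5/8$. (3) We prove a matching lower bound (Theorem 7). Since $\phi(\alpha,d)>\alpha$, movement can change the minimax rate of a stochastic problem. (4) When the gap at every step $t$ can be kept to $\tilde O(t^{-1/2})$, we obtain the dimension-free exponent $3/5$ and show that it is tight for switching costs (Theorem 10).

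## 2 Related Work

**Bandits with Movement Costs.** In the standard stochastic classes, movement does not worsen the known regret rates. This holds for a fixed number of arms (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019), for Lipschitz functions (Koren et al., 2017), and for kernel classes (Calandriello et al., 2022). These results use the structure of the class, and we do not improve them. Against an adversary, switching costs raise the exponent from $1/2$ to $2/3$ (Dekel et al., 2014; Gan, 2026). Our lower bounds need no adversary, since the function never changes.

The closest general reduction is the mini-batching of Arora et al. (2012). It repeats every design many times and turns regret $T^\alpha$ into total loss $T^{1/(2-\alpha)}$, without using the geometry.

**Batched Algorithms.** Few batches suffice for finitely many arms, Lipschitz functions and kernel classes (Gao et al., 2019; Feng et al., 2022; Li and Scarlett, 2022; Ma et al., 2026). We take the idea of routing a batch by a TSP tour from Chen and Al Kontar (2024). The underlying length bound goes back to Few (1955).

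**Speculation and Simulation.** Filling a batch with invented outcomes is the "constant liar" heuristic of Ginsbourger et al. (2010). Drafting a sequence and keeping its verified prefix is the scheme of speculative decoding (Leviathan et al., 2023). There the verifier can compute the correct probabilities, whereas ours must estimate them and pays regret for doing so. Our sampler uses the random-level debiasing of Rhee and Glynn (2015), in the spirit of Bernoulli factories (Keane and O'Brien, 1994).

Our hard classes contain informative suboptimal designs, as in Amin et al. (2011). The one in Theorem 10 adapts a query problem of Gavinsky et al. (2019) and Ben-David and Blais (2020).

## 3 Setting the Stage

### 3.1 Problem Setup

Let $(M,c)$ be a metric space of diameter at most $1$, and let $\mathcal F$ be a known class of measurable functions $M\to[-\frac12,\frac12]$. No smoothness is assumed. An *environment* consists of an unknown $f\in\mathcal F$ and, for each design $x$, an unknown centered $1$-sub-Gaussian noise law. The traveler starts at $x_0$. At step $t$ it queries $x_t$ and observes $y_t=f(x_t)+\varepsilon_t$, where $\varepsilon_t$ is drawn afresh from the noise law at $x_t$.

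A *sign* is a $\{\pm1\}$-valued random variable. Under *sign feedback*, $y_t$ is a sign with mean $f(x_t)$. This is an admissible environment by Hoeffding's lemma.

We express the dimension through two conditions, one for each direction of our bounds.

**Assumption 1.** There is $A\ge1$ such that, for all $\epsilon\in(0,1]$, at most $A\epsilon^{-d}$ balls of radius $\epsilon$ cover $M$.

**Assumption 2.** $M$ has no isolated points. There is $a\in(0,1]$ such that, for all $w\ge2$, $M$ contains $w$ points at mutual distances at least $3aw^{-1/d}$.

Both hold for a Euclidean cube of dimension $d$.

### 3.2 Minimax Regret and Loss

Write $f^*=\sup f$ and $\Delta(x)=f^*-f(x)\in[0,1]$. The regret, movement and loss are

$$R_T=\sum_{t=1}^T\Delta(x_t),\qquad C_T=\sum_{t=1}^Tc(x_{t-1},x_t),\qquad L_T=R_T+C_T.$$

Let $R_T^*(\mathcal F)$ and $L_T^*(\mathcal F)$ be the minimax values of $\mathbb ER_T$ and $\mathbb EL_T$. The infimum is over randomized policies that know $T$, and the supremum is over environments.

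### 3.3 Asymptotic Notations

The notation $\tilde O$ hides powers of $\log T$. Constants may depend on $d,A,a,\alpha$ and on the constants in an assumed regret bound. We write $\operatorname{clip}$ for projection onto $[-1,1]$. Throughout, $T\ge2$ and

$$\eta=T^{-20},\qquad \Lambda=\lceil\ln(2/\eta)\rceil .$$

A *$\rho$-estimate* of $f(x)$ is the average of $\lceil2\Lambda/\rho^2\rceil$ new queries at $x$. It is unbiased, has variance at most $1$, and errs by more than $\rho$ with probability at most $\eta$.

## 4 A Speculative Framework: Guess First and Travel Later

We are given a policy $\pi$ and integers $1\le\bar R\le n\le T$, where $\bar R$ bounds the expected regret of $\pi$ over $n$ steps of sign feedback. The traveler simulates $\pi$ on signs that it produces from real observations.

### 4.1 Feedback That Can Be Guessed

Fix an integer $1\le J\le T$ and a *baseline* $v\in[-\frac12,\frac12]$, which is meant to approximate $f^*$. Put

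$$p_j=2^{-j-3}\ \ (1\le j\le J),\qquad p_0=1-\sum_{j=1}^Jp_j\ge\tfrac78,\qquad \rho_j=2^{-j-8}.$$

For $0\le j<J$, *test $j$* at $x$ takes a $\rho_j$-estimate of $f(x)$. It *fires* if the estimate differs from $v$ by more than $2\rho_j$. Let $\tau$ be the first test that would fire if all were performed, with $\tau=J$ if none would.

> **Algorithm 1: Sampler at design $x$**
>
> 1. Independently draw a sign $G$ with mean $v$ and a level $\ell$ with $\mathbb P(\ell=j)=p_j$.
> 2. Perform tests $0,\dots,\min(\ell,J-1)$. They determine whether $\tau=\ell$.
> 3. If $\tau\ne\ell$, return $Y=G$.
> 4. Otherwise take a new $\rho_\ell$-estimate $\hat\mu$, and return a sign $Y$ with mean $\operatorname{clip}\big(v+(\hat\mu-v)/p_\ell\big)$.

A call is a *scout* if $\ell=J$, and a *surprise* if $\tau=\ell<J$. Every other call returns the guess $G$. Step 1 needs no query, so the traveler knows the guess, and whether the call is a scout, before going to $x$.

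A call makes at most $K4^\ell$ queries, where $K=2^{19}\Lambda$.

### 4.2 Plan-ahead with Sequential Algorithms

Let $w=8^J$ and $m=\bar Rw$, and suppose $m\le n$. Draw the internal randomness of $\pi$. Its first $m$ steps then form a binary tree. A *node* is a string $h$ of fewer than $m$ signs, and $x(h)$ is the design that $\pi$ plays after feedback $h$.

Attach to each node its own independent call of the sampler at $x(h)$, with variables $G(h),\ell(h),Y(h)$. To *evaluate* $h$ is to travel to $x(h)$ and finish this call. Calls are carried out only when needed. Their results are stored, and an interrupted call resumes where it stopped.

The *true path* starts at the empty string $h_0$, and $h_{t+1}$ is $h_t$ with $Y(h_t)$ appended. The *draft* from $h_t$ starts at $h^1=h_t$. Its node $h^{s+1}$ is $h^s$ with $Y(h^s)$ appended if $h^s$ is a scout, and with $G(h^s)$ appended otherwise. The draft follows the true path up to and including its first surprise.

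An *attempt of length $b$* has two parts. It first builds $h^1,\dots,h^b$, evaluating the scouts as they appear. It then evaluates the remaining nodes along the TSP path of Lemma 1 below. To limit the damage from a wrong draft, set

$$N=4K\Lambda\,16^J,\qquad B=\sqrt{2N\Lambda}+4^{-J}N=\tilde O(w^{2/3}).$$

The attempt is *aborted* as soon as the sum of $v-y$ over the observations made during it exceeds $2B$. Otherwise it is *completed*.

> **Algorithm 2: A run with parameters $(J,v)$**
>
> Set $t=0$. While $t<m$, perform the following *leg* from $h_t$.
>
> 1. Set $b=\min(w,m-t)$ and make an attempt of length $b$.
> 2. If it is aborted, bisect between length $0$, which counts as completed, and length $b$. This finds a new $b$ such that an attempt of length $b-1$ was completed and one of length $b$ was aborted. Then evaluate $h^b$ with no abort rule.
> 3. Accept $h^1,\dots,h^b$ up to and including the first surprise, or all of them if there is none. Increase $t$ by the number accepted.
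>
> Return $z=x(h_U)$, with $U$ uniform on $\{0,\dots,m-1\}$.

Bisection keeps one completed and one aborted length, so it needs no monotonicity. A leg makes at most $3J+1$ attempts. All of $h^1,\dots,h^b$ have been evaluated by step 3, and the accepted nodes lie on the true path.

### 4.3 Learning the Baseline

Since $f^*$ is unknown, shorter runs supply the baseline for longer ones.

> **Algorithm 3: The speculating traveler**
>
> 1. Let $I$ be the largest integer with $\bar R8^I\le n$. If $I<8$, stay at $x_0$ throughout. Otherwise set $v=0$.
> 2. For $J=8,\dots,I$:
>    - Make $\Lambda$ independent runs with parameters $(J,v)$, obtaining $z_1,\dots,z_\Lambda$.
>    - Take a $4^{-J-2}$-estimate of each $f(z_i)$.
>    - Replace $v$ by the largest estimate, projected onto $[-\frac12,\frac12]$.
> 3. Stay at the design $z_1$ of the last stage.

The traveler stops after $T$ real queries, wherever it is in this procedure.

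## 5 Theoretical Results: The Less You Regret, the Further You Can Plan

### 5.1 Tours and Guesses

The first lemma is classical. We include its proof for completeness.

**Lemma 1.** *Under Assumption 1 with $d>1$, any $k$ points can be visited from any start by a path of length $O(k^{1-1/d})$.*

*Proof.* Among any $j+1$ points, two are within $2(A/j)^{1/d}$ of each other. This follows from the pigeonhole principle if $j\ge A$, and from the diameter bound otherwise. Remove one of the two, route the others recursively, and reinsert it as a detour. The total length is at most $1+4\sum_{j<k}(A/j)^{1/d}$. ∎

The next lemma shows that the sampler is almost unbiased for every baseline. With a good baseline, its surprises can be charged to regret.

**Lemma 2.** *Algorithm 1 satisfies:*

*(a) $|\mathbb EY-f(x)|\le2T^{-10}$;*

*(b) $\mathbb E\,4^\ell\le2^J$;*

*(c) if $|v-f^*|\le\rho_J$, then $\mathbb P(\text{surprise})\le1024\,\Delta(x)+\eta$.*

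*Proof.* Let $u=f(x)-v$, so $|u|\le1$.

(a) Let $W_j=v+(\hat\mu_j-v)/p_j$, where $\hat\mu_j$ is a $\rho_j$-estimate. The guess, the level, the tests and the last estimate are independent. Hence

$$\mathbb EY=v+\sum_{j=0}^J\mathbb P(\tau=j)\,p_j\big(\mathbb E\operatorname{clip}(W_j)-v\big).$$

Since $p_j(\mathbb EW_j-v)=u$ for every $j$,

$$\mathbb EY-f(x)=\sum_{j=0}^J\mathbb P(\tau=j)\,e_j,\qquad e_j=p_j\,\mathbb E\big[\operatorname{clip}(W_j)-W_j\big].$$

Suppose first that $j=0$ or $|u|\le6\rho_j$. If $|\hat\mu_j-f(x)|\le\rho_j$, then $|W_j|\le1$. Indeed, for $j\ge1$ we have $|W_j|\le\frac12+7\rho_j/p_j=\frac12+\frac7{32}$, and for $j=0$,

$$|W_0|\le|f(x)|+|u|(1/p_0-1)+\rho_0/p_0\le\tfrac12+\tfrac17+\tfrac1{224}.$$

The same bounds give $|\mathbb EW_j|\le1$, so $|\operatorname{clip}(W_j)-W_j|\le|W_j-\mathbb EW_j|$ always. By Cauchy–Schwarz,

$$|e_j|\le\mathbb E\big[|\hat\mu_j-f(x)|\,\mathbf 1\{|\hat\mu_j-f(x)|>\rho_j\}\big]\le\sqrt\eta.\tag{1}$$

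In the remaining case, $j\ge1$ and $|u|>3\rho_{j-1}$. The event $\tau=j$ requires that test $j-1$ not fire, which has probability at most $\eta$. Also $|e_j|\le\frac32p_j+|u|\le3$. The total bias is therefore at most $\sqrt\eta+3J\eta\le2T^{-10}$.

(b) We have $\mathbb E4^\ell\le1+\sum_{j=1}^J2^{j-3}\le2^J$.

(c) If $\rho_j\ge|u|$, test $j$ fires with probability at most $\eta$. Since $p_j\le256\rho_j$,

$$\mathbb P(\text{surprise})\le\eta+256\sum_{j<J:\ \rho_j<|u|}\rho_j .$$

The sum is at most $2|u|$, and it is empty unless $|u|>2\rho_J$. In that case $|u|\le\Delta(x)+\rho_J\le\Delta(x)+|u|/2$, so $|u|\le2\Delta(x)$. ∎

### 5.2 Convergence Guarantees

In Lemmas 3 and 4, $f$ is any function on which $\pi$ has $\mathbb ER_n\le\bar R$ under sign feedback. The real noise is any admissible noise.

**Lemma 3.** *For every baseline, a run satisfies $\mathbb E\sum_{t<m}\Delta(x(h_t))\le2\bar R$. Consequently $\mathbb E\Delta(z)\le2/w$.*

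*Proof.* Give each node a private, pre-drawn sequence of observations at its design. This does not change the law of the process. The true path is now a function of the sampler calls alone, whatever the order of evaluation.

The event $\{h_t=h\}$ depends only on the calls at strict ancestors of $h$, so the call at $h$ is independent of it. By Lemma 2(a), the true path can be coupled with the path of $\pi$ under exact sign feedback so that they separate with probability at most $T^{-10}$ per step. The expected sum of gaps is then at most $\bar R+m^2T^{-10}\le2\bar R$. Dividing by $m=\bar Rw$ gives the second claim. ∎

Every leg accepts at least one node. The loss of a run is therefore always at most

$$m\,(3J+2)\,w\,(1+K4^J)=\tilde O(T^3).\tag{2}$$

With a good baseline it is much smaller.

**Lemma 4.** *Suppose Assumption 1 holds with $d>1$, that $J\ge8$, and that $|v-f^*|\le4^{-J}$. Then the expected loss of a run is $\tilde O\big(\bar R\,(w^{2/3}+w^{1-1/d})\big)$.*

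*Proof.* We define a good event, bound the cost of one leg on it, and then count the legs.

*The good event.* Let $\mathcal E$ be the event that both of the following hold.

1. For all $t<m$ and $j\le J$, at most $2wp_j+\Lambda$ of the first $\min(w,m-t)$ nodes of the draft from $h_t$ have level $j$.
2. In every attempt, all partial sums of the first $N$ noise terms are at most $\sqrt{2N\Lambda}$ in absolute value.

Each node of a draft is determined by the calls at its ancestors. So, for fixed $t$, the levels along the draft are independent with law $(p_j)$. The count $X$ in condition 1 thus has $\mathbb Ee^X\le e^{2wp_j}$, and it exceeds its bound with probability at most $\eta$.

The noise terms in an attempt are conditionally $1$-sub-Gaussian. By the maximal inequality, condition 2 fails with probability at most $\eta$ per attempt. Hence $\mathbb P(\mathcal E^c)\le m(4J+2)\eta$. By (2), $\mathcal E^c$ contributes $O(1)$ to the expected loss.

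*The cost of a leg.* On $\mathcal E$, Lemma 2(b) bounds the number of queries in an attempt by

$$K\sum_{j=0}^J4^j(2wp_j+\Lambda)\le K\big(2w2^J+\tfrac43\Lambda4^J\big)\le N.$$

For an observation at $x$, we have $v-y=\Delta(x)+(v-f^*)-\varepsilon$. So, throughout an attempt, the monitored sum differs from the attempt's regret by at most $4^{-J}N+\sqrt{2N\Lambda}=B$. This gives two facts:

- every attempt has regret at most $3B+1$;
- every aborted attempt has regret greater than $B$.

An attempt visits at most $2wp_J+\Lambda\le4^J+\Lambda$ scouts, at movement cost at most $1$ each. Its tour costs $O(w^{1-1/d})$. The extra evaluation in step 2 costs at most $1+K4^J$. Since $4^J=w^{2/3}$, a leg costs $\tilde O(w^{2/3}+w^{1-1/d})$ on $\mathcal E$.

*The number of legs.* Each leg is of one of three types.

First, it may accept a surprise. Since $4^{-J}\le\rho_J$, Lemmas 2(c) and 3 bound the expected number of surprises on the true path by $2048\bar R+1$.

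Second, it may accept no surprise and complete its first attempt. It then accepts $w$ nodes or ends the run, so there are at most $\bar R+1$ such legs.

Third, it may accept no surprise and go through step 2. It then accepts all of $h^1,\dots,h^b$. The aborted attempt of length $b$ queried only these nodes, so on $\mathcal E$,

$$\sum_{s=1}^bK4^{\ell(h^s)}\Delta(x(h^s))>B.$$

Different legs accept disjoint parts of the true path. On $\mathcal E$, the number of legs of this type is therefore at most

$$\frac KB\sum_{t<m}4^{\ell(h_t)}\Delta(x(h_t)).$$

The level $\ell(h_t)$ is independent of $x(h_t)$, and $B\ge K2^J$. By Lemmas 2(b) and 3, this quantity has expectation at most $2\bar R$.

The expected number of legs on $\mathcal E$ is thus $O(\bar R)$, which proves the lemma. ∎

**Theorem 5.** *Suppose Assumption 1 holds with $d\ge3$, and let $1\le\bar R\le n\le T$. If $\pi$ has $\mathbb ER_n\le\bar R$ on $f$ under sign feedback, then in every environment with mean function $f$, Algorithm 3 satisfies*

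$$\mathbb EL_T=\tilde O\Big(\bar R^{1/d}\,n^{1-1/d}+\frac{T\bar R}{n}\Big).$$

*Proof.* If $I<8$, the loss is at most $T\le8^8T\bar R/n$. Otherwise, let step 2 run to its end and follow it with $T$ queries in step 3. Losses are nonnegative, so this can only increase the total.

We first check the baselines. Whatever baseline stage $J$ uses, Lemma 3 and Markov's inequality give $\mathbb P(\Delta(z_i)>8^{1-J})\le1/4$. The runs are independent given that baseline, and $8^{1-J}\le4^{-J-2}$. So, with probability at least $1-(\Lambda+1)\eta$, some $z_i$ has gap at most $4^{-J-2}$ and all estimates err by at most $4^{-J-2}$. The next baseline is then within $4^{-J-1}$ of $f^*$.

By (2), the runs of stage $8$ cost $\tilde O(\bar R)$. Inaccurate baselines in later stages contribute $O(1)$ in expectation, again by (2). With an accurate baseline, Lemma 4 and $d\ge3$ bound the expected cost of the runs of stage $J$ by $\tilde O(\bar R8^{J(1-1/d)})$.

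The estimates of stage $J$ use $\tilde O(16^J)$ queries at designs of expected gap at most $2\cdot8^{-J}$. They cost $\tilde O(2^J)$, movement included. Summing over the stages and using $8^I\le n/\bar R$ gives the first term.

Finally, step 3 costs at most $1+2T8^{-I}\le1+16T\bar R/n$ in expectation. ∎

**Corollary 6.** *Suppose Assumption 1 holds with $d\ge3$, and let $0\le\alpha<1$. Every class with $R_T^*(\mathcal F)=\tilde O(T^\alpha)$ has $L_T^*(\mathcal F)=\tilde O(T^{\phi(\alpha,d)})$.*

*Proof.* Let $D=(2-\alpha)d-1+\alpha\ge d$. Apply Theorem 5 to a nearly minimax policy, with $n=\lceil T^{d/D}\rceil$ and $\bar R=\min(n,\lceil R_n^*\rceil+1)$. Both terms are $\tilde O(T^{(d-1+\alpha)/D})$. ∎

### 5.3 A Matching Lower Bound

The upper bound pays for one tour per unit of regret. The next construction shows that this can be unavoidable. It hides a chain of clues, each of which takes little regret but a long search to find.

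**Theorem 7.** *Suppose Assumption 2 holds with $d>1$, and let $0\le\alpha<1$. There is a class $\mathcal F$, not depending on $T$, with*

$$R_T^*(\mathcal F)=O(T^\alpha\log T)\qquad\text{and}\qquad L_T^*(\mathcal F)=\Omega(T^{\phi(\alpha,d)}).$$

*The lower bound holds under any fixed i.i.d. noise, including no noise.*

*Proof.* *The class.* Put $\beta=\alpha/(1-\alpha)$ and $k=\lceil\beta\rceil+3$. For each scale $w\in\{8,16,32,\dots\}$, let $r=\lceil w^\beta\rceil$. By Assumption 2 there are infinite sets $Z_1,\dots,Z_w$, called *sites*, at mutual distances at least $aw^{-1/d}$.

For every nonempty word $\omega$ of length at most $kr$ over $\{1,\dots,w\}$, choose a point $x_\omega$ in the site named by its last letter. For every word of length $kr$, choose a second point $x'_\omega$. Each scale uses finitely many points, so all points of all scales can be chosen distinct.

For a word $s$ of length $kr$, define $f_{w,s}$ as follows:

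- it equals $-\frac12$ at $x_{s_1\dots s_j}$ for $1\le j\le kr$, which we call the *clue of depth $j$*;
- it equals $1/w$ at the *prize* $x'_s$, to which we also assign depth $kr$;
- it equals $0$ at all other points, which have depth $0$.

Let $\mathcal F$ consist of all the $f_{w,s}$.

*Regret without movement costs.* With $O(\log T)$ queries one can test whether a point is a clue, with error probability at most $T^{-2}$. Errors contribute at most $1$ to the expected regret, so assume that none occurs.

Test the one-letter words of scales $8,16,\dots$ in order. The first clue is found within $2w$ tests, at regret $O(\log T)$, and it reveals $w$. Note that $r^{1-\alpha}\le2w^\alpha$.

If $T<rw$, stay at a point of value $0$. The further regret is at most $T/w\le(T/w)^\alpha r^{1-\alpha}\le2T^\alpha$.

If $T\ge rw$, find each next letter by testing the $w$ extensions of the known prefix, and then stay at the prize. Each letter costs $O(\log T)$ regret. There are $kr$ letters, and $r\le2(rw)^\alpha\le2T^\alpha$.

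*Loss with movement costs.* Put $\lambda=aw^{1-1/d}/16$, and take the largest scale with $r\lambda w\le T$. Then $T=\Theta(w^{\beta+2-1/d})$, so

$$r\lambda=\Theta\big(T^{(\beta+1-1/d)/(\beta+2-1/d)}\big)=\Theta(T^{\phi(\alpha,d)}).$$

For large $T$ we also have $T\le w^k/8$. Draw $s$ uniformly, and condition on the noise sequence and on the randomness of the policy.

For $1\le i\le r$, let $j_i=k(i-1)$. Let $\sigma_i$ be the first time a point of depth greater than $j_i$ is queried, or $\infty$ if there is none, and let $\sigma_0=0$.

Let $\xi_i$ be the trajectory of the policy on the function that has only the first $j_i$ clues and no prize. It depends only on $s_1,\dots,s_{j_i}$. The real trajectory agrees with $\xi_i$ up to and including time $\sigma_i$.

Call $i$ *cheap* if $\sigma_i\le T$ and

$$\sum_{\sigma_{i-1}<t\le\sigma_i}\big(c(x_{t-1},x_t)+1/w\big)<\lambda.\tag{3}$$

We claim that each $i$ is cheap with probability at most $1/2$.

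Suppose first that $i\ge2$ and $\sigma_i=\sigma_{i-1}\le T$. Then $\xi_{i-1}$ contains a point whose word begins with $s_1\dots s_{j_i}$. The last $k$ of these letters are independent of $\xi_{i-1}$, so this has probability at most $Tw^{-k}\le1/8$.

Suppose instead that $\sigma_{i-1}<\sigma_i$. Let $\sigma'$ be the first time $\xi_i$ queries a clue with depth in $(j_{i-1},j_i]$, with $\sigma'=0$ for $i=1$. In the present case $\sigma_{i-1}=\sigma'$. Let $Q$ consist of the points that $\xi_i$ queries after $\sigma'$ while the sum in (3), taken along $\xi_i$ from $\sigma'$, remains below $\lambda$. If $\sigma'$ does not exist, let $Q$ be empty.

The set $Q$ depends only on $s_1,\dots,s_{j_i}$. It has at most $\lambda w$ points, and it meets at most $1+\lambda w^{1/d}/a=1+w/16$ sites. If $i$ is cheap, then $Q$ contains a point of depth greater than $j_i$. There are two possibilities.

- Depth $j_i+1$ requires $Q$ to meet the site named by $s_{j_i+1}$. This has probability at most $1/w+1/16\le3/16$.
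- A greater depth requires the word of some point of $Q$ to be correct in positions $j_i+1$ and $j_i+2$. This has probability at most $\lambda w\cdot w^{-2}\le1/16$.

The three probabilities sum to less than $1/2$, which proves the claim.

If the prize is never queried, then $L_T\ge T/w\ge r\lambda$. Otherwise every $\sigma_i$ is at most $T$, and every query before $\sigma_r$ has gap at least $1/w$. In both cases,

$$L_T\ge\lambda\cdot\#\{i:\ i\text{ is not cheap}\}-1.$$

Taking expectations gives $\mathbb EL_T\ge r\lambda/2-1$. ∎

**Remark 8.** Let $d\ge3$, and suppose a class admits $\tilde O(\sqrt T)$ regret with polylogarithmically many batches. One can run the method of Chen and Al Kontar for $n$ steps and then stay at a uniformly chosen past design. The loss is $\tilde O(n^{1-1/d}+T/\sqrt n)$, which gives the exponent $(2d-2)/(3d-2)$ for the best $n$. This is smaller than $\phi(\frac12,d)$. So, for $\alpha=\frac12$, the class in Theorem 7 has no such batched algorithm, and Corollary 6 cannot be obtained by first finding one.

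### 5.4 Theory for Switching Costs

The clues above are very poor designs that must be played late. We now consider classes that do not require this, using a finite-horizon form of the uniform last-iterate guarantee of Liu et al. (2024).

**Definition 9.** A class is *steady* if, for every horizon $n$, some policy has the following property in every environment. With probability at least $1-1/n$, we have $\Delta(x_t)\le\operatorname{polylog}(n)\,t^{-1/2}$ for all $t\le n$.

For steady classes, scouts alone suffice and the dimension drops out. Movement can nevertheless still change the rate.

**Theorem 10.** *On any metric space of diameter at most $1$, every steady class has $L_T^*=\tilde O(T^{3/5})$. On a countably infinite set with $c(x,x')=\mathbf 1\{x\ne x'\}$, some steady class has $L_T^*=\Omega(T^{3/5})$.*

*Proof.* *Upper bound.* Take the policy of Definition 9 for $n=\lceil T^{4/5}\rceil$. Let $v_t$ be the average of the signs it received before step $t$, projected onto $[-\frac12,\frac12]$, with $v_1=0$. Under exact sign feedback, Definition 9 and Azuma's inequality give a polylogarithmic $\kappa\ge1$ such that, with probability at least $1-2/n$,

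$$\max\big(\Delta(x_t),\,|f(x_t)-v_t|\big)\le\kappa t^{-1/2}\quad\text{for all }t\le n.\tag{4}$$

Simulate step $t$ as follows. With probability $q_t=\min(1,8\kappa t^{-1/4})$, go to $x_t$, take a $(q_t/8)$-estimate $\hat\mu$, and feed the policy a sign with mean $\operatorname{clip}(v_t+(\hat\mu-v_t)/q_t)$. Otherwise make no query and feed it a sign with mean $v_t$.

When the inequality in (4) holds at step $t$, an accurate estimate is never clipped. As in (1), the bias of the sign is then at most $\sqrt\eta$. By coupling with exact feedback, (4) holds in the simulation with probability at least $1-3/n$. Thus $\mathbb E\Delta(x_t)=\tilde O(t^{-1/2})$.

Step $t$ has expected cost at most $q_t+\tilde O(1/q_t)\,\mathbb E\Delta(x_t)=\tilde O(t^{-1/4})$. After step $n$, stay at $x_n$. The total is $\tilde O(n^{3/4}+Tn^{-1/2})=\tilde O(T^{3/5})$.

*The hard class.* For each $m\in\{16,64,256,\dots\}$, let $\delta=m^{-1/2}$. Reserve one *marker*, $m$ *probes*, and one *answer* for each $z\in\{\pm1\}^m$, with all reserved points distinct. For $\theta\in\{\pm1\}^m$, the function $f_{m,\theta}$ equals:

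- $-\frac12$ at marker $m$;
- $\delta\theta_i$ at probe $i$;
- $2\delta$ at answer $z$ if $\langle z,\theta\rangle\ge\sqrt m\ln m$, in which case we say that $z$ *wins*;
- $0$ everywhere else.

*The class is steady.* Test the markers with $m\le n$, using $O(\log^2n)$ queries in total. If none has value $-\frac12$, stay at one of value $0$, whose gap is at most $2/\sqrt n$. Otherwise $m$ is known. If $m\le100\ln^2n$, polylogarithmically many queries identify $\theta$, which wins.

In the remaining case, put $\gamma=5\ln n\le1/(2\delta)$. Query each probe polylogarithmically often, so that its average $\bar y_i$ errs by more than $1/(2\gamma)$ with probability at most $n^{-4}$. Draw a sign $z_i$ with mean $\operatorname{clip}(\gamma\bar y_i)$. As in (1),

$$\mathbb E[z_i\theta_i]\ge\gamma(\delta-n^{-2})\ge0.9\,\gamma\delta .$$

So $\mathbb E\langle z,\theta\rangle\ge4.5\sqrt m\ln n$. By Hoeffding's inequality, $z$ wins with probability at least $1-n^{-2}$, and the policy stays there. Probing ends by time $m\operatorname{polylog}(n)$ and has gaps at most $3/\sqrt m$, as Definition 9 requires.

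*Lower bound.* Use standard Gaussian noise, a uniform $\theta$, and the smallest $m$ with $m^{5/4}\ge T$. Then $\delta T\le m^{3/4}$ and $\delta T=\Theta(T^{3/5})$.

Consider a reference process in which every answer has value $0$. It agrees with the real process up to and including the first query of a winning answer. Let $N_i$ and $S_i$ be the number and sum of its observations so far at probe $i$. Given its history, the $\theta_i$ are independent with means $\tanh(\delta S_i)$.

With probability at least $1-2T/m^2$, we have $|S_i|\le\delta N_i+\sqrt{6N_i\ln m}$ for all $i$ at all times. These bounds imply

$$|\tanh(\delta S_i)|\le\min(1,\delta^2N_i)+\delta\sqrt{6N_i\ln m}\le4\delta\sqrt{N_i\ln m}.$$

Consider a history that satisfies them and contains at most $\delta T$ switches. At most $2m^{3/4}$ probes have been visited. By Cauchy–Schwarz, for large $m$,

$$\sum_i|\tanh(\delta S_i)|\le4\delta\sqrt{2m^{3/4}\,T\ln m}\le6\sqrt{m\ln m}\le\tfrac12\sqrt m\ln m .$$

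By Hoeffding's inequality, the next query wins with conditional probability at most $\exp(-\ln^2m/8)=o(1/T)$.

Hence, with probability $1-o(1)$, either no winning answer is queried or more than $\delta T$ switches precede the first one. Every other point has gap at least $\delta$, so $L_T\ge\delta T$ in both cases. ∎

## 6 Conclusion and Discussion of Future Work

Planning ahead does not require a batched algorithm, because low regret already makes a policy predictable enough to route. In dimension $d\ge3$, the resulting exponent $\phi(\alpha,d)$ is the best that follows from a regret bound alone.

The results are asymptotic. We have not optimized the constants or run experiments, and the hard classes are purpose-built. We also have not determined the exponent for $d<3$, where the $w^{2/3}$ term of Lemma 4 exceeds the cost of a tour. For $\tilde O(\sqrt T)$ regret in the plane, Theorem 7 and Corollary 6 (applied with $d=3$) place it between $3/5$ and $5/8$.
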